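# When Model Differentiation Meets Unknown Demand: Only Affine Changes Protect Four or More Competitors Under All Monotone Hazard Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model differentiation encourages competitors to join federated learning (FL) by adjusting their accuracies instead of paying them. Huang, Dachille, and Liu showed that it lowers no revenue when three organizations face uniformly distributed valuations. They suggested extensions to monotone hazard rate (MHR) valuations and to larger markets. This article determines which accuracy changes carry a revenue guarantee when they are chosen without knowing the distribution. We keep their market, in which costs are zero and every customer buys one service, and consider distinct accuracies and pure price equilibria. With four or more organizations, a change guarantees each of them a positive fraction of its revenue under MHR valuations if and only if it is increasing and affine. For every other change, we construct a nondecreasing density under which equilibrium is unique before and after the change, and some organization, possibly a very small one, keeps an arbitrarily small fraction. With three organizations, a positive guarantee holds exactly when the ranking is kept and the upper accuracy gap is stretched by at least the same factor as the lower one. For log-concave densities, the increasing rules that lower no revenue in markets of any size are exactly the convex rules with slope at least one.**

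***Index Terms*—Business competition, federated learning (FL), lower bounds, model differentiation, monotone hazard rate, prior-free mechanism design.**

## I. INTRODUCTION

### A. Motivations

Federated learning (FL) lets organizations train a joint model while their data stay in place. If these organizations also compete for customers, a better joint model is not always welcome. Huang, Dachille, and Liu [1] showed that FL can bring accuracies so close together that prices collapse, so that competitors prefer to train alone.

Their remedy is *model differentiation*, in which some organizations lower their accuracies to reopen the gaps. For three organizations and uniform valuations, they prove that this step reduces nobody's revenue [1, Prop. 4]. They suggest that their analysis carries over to valuations with a monotone hazard rate (MHR), and they outline an extension to more organizations [1, Sec. VIII].

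Their update rule reads only the accuracies. This is attractive, because an FL server can measure accuracy but may know little about the customers of its members. It raises a question about all rules of this kind.

*Question 1: Which changes of accuracy protect every organization under all MHR valuations?*

Increasing affine changes are one answer, since they multiply all revenues by a common factor. One would expect many others. For instance, improving only the best model moves it away from every rival and should soften competition.

With three organizations, this expectation is correct up to a constant factor. With four or more, there are no other answers, even if we ask only that everyone keep some positive fraction of its revenue. When the best model improves, the third organization may come within reach of a denser group of customers. It then cuts its price to win them, and the fourth organization loses almost everything. We show that a failure of this kind exists for every non-affine change.

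*Question 2: What does this restriction cost FL, and what knowledge of demand removes it?*

In the worst case it costs almost all of the attainable accuracy. Knowing that the density is log-concave removes the restriction to affine changes, because convex changes are then protected as well.

### B. Key Contributions

All results concern the market of [1], distinct accuracies, and pure price equilibria.

1) *Three Organizations:* We characterize the changes that have a positive revenue guarantee under MHR valuations (Theorem 1). The mechanism of [1] can violate the condition.

2) *Four or More Organizations:* We prove that only increasing affine changes have a positive guarantee (Theorem 2). This is our main result. Moreover, take finitely many accuracy profiles with a common ranking and distinct ratios between their top two gaps. An MHR distribution can give every organization below third place any prescribed preference among them (Theorem 3).

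3) *Log-Concave Valuations:* We show that an increasing rule lowers no revenue, for all market sizes and all log-concave densities, exactly when it is convex with slope at least one (Theorem 4).

4) *Implications for FL:* With four or more organizations, any positive guarantee under MHR valuations can force the best released accuracy arbitrarily close to zero, although FL attains accuracy one (Corollary 1).

Sections II and III cover earlier work and the model. Sections IV and V answer Question 1, and Sections VI and VII answer Question 2. Section VIII discusses scope, and Section IX concludes. Proofs are in the appendices.

## II. RELATED WORK

### A. Business Competition in FL

Donahue and Kleinberg [2] studied stable FL coalitions without a product market. Competition has since been added in several forms [3], [4], [5]. Recently, Tang et al. [6] analyzed the core of data exchange when market shares depend on accuracy alone.

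The closest works are [1] and that of Werner, Karimireddy, and Jordan [7]. The latter considers two firms, uniform valuations, and an outside option, and computes how far the weaker model may improve without either firm losing revenue. Both works prove their revenue guarantees for one distribution. We ask which guarantees hold across a class of distributions, and our lower bound covers every change of accuracies.

### B. Vertical Differentiation With General Valuations

The price game goes back to Gabszewicz and Thisse [8] and Shaked and Sutton [9]. In the latter work, a few top firms take the whole market when valuations are concentrated. Our construction repeats this effect at many scales.

Caplin and Nalebuff [10] established equilibrium existence under log-concavity, together with uniqueness in one-dimensional models. Our positive result for log-concave densities combines their approach with a comparison argument of the kind used for supermodular games [11]. Bonnisseau and Lahmandi-Ayed [12] showed that equilibrium can fail to exist for nonuniform valuations. Benassi, Chirco, and Colombo [13] proved existence in a duopoly with quality choice for a broad class of distributions.

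To our knowledge, earlier work does not characterize the quality changes that protect all firms, and does not identify the difference between three firms and four.

## III. SYSTEM MODEL

### A. Organizations and Customers

There are $N\ge2$ organizations. A *profile* is a vector $A\in[0,1]^N$ of distinct accuracies. We exclude ties because tied organizations undercut each other to zero revenue.

Organization $i$ has zero cost and posts a price $p_i\ge0$. As in [1], a customer with valuation $\theta\in[0,1]$ buys exactly one service and maximizes $\theta A_i-p_i$. Valuations have distribution function $H$, extended as a constant on each side of $[0,1]$. The density $h$ is positive on $(0,1)$.

The distribution is *MHR* if $h/(1-H)$ is nondecreasing. Every nondecreasing density is MHR. If $h$ is log-concave, then so are $H$ and $1-H$ [14], and hence the distribution is MHR.

### B. Price Competition

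The organizations know $H$ and set prices simultaneously to maximize revenue. *Equilibrium* always means pure Nash equilibrium.

Within a profile we index organizations by rank, so that $A_1>\dots>A_N$. The gaps, gap ratios, and indifferent customer types are

$$g_n=A_n-A_{n+1},\qquad r_n=\frac{g_{n-1}}{g_n},\qquad \sigma_n=\frac{p_n-p_{n+1}}{g_n}.\tag{1}$$

Set $\sigma_0=1$ and $\sigma_N=0$. A price vector is *ordered* if $p_N>0$ and $\sigma_0>\sigma_1>\dots>\sigma_N$. Rank $n$ then serves the types in $(\sigma_n,\sigma_{n-1})$.

**Lemma 1:** Under an MHR distribution, every equilibrium is ordered, $h$ is continuous at $\sigma_1,\dots,\sigma_{N-1}$, and

$$H(\sigma_{n-1})-H(\sigma_n)=p_n(c_{n-1}+c_n),\qquad 1\le n\le N,\tag{2}$$

where $c_n=h(\sigma_n)/g_n$ and $c_0=c_N=0$. If $h$ is nondecreasing, then also

$$p_1\le 2g_1\sigma_1,\qquad H(1)-H(\sigma_1)\le2\sigma_1h(\sigma_1).\tag{3}$$

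The MHR condition does not by itself ensure that an equilibrium exists.

*Example 1:* Let $h=1/2$ on $(0,1/2]$ and $h=3/2$ on $(1/2,1)$. Lemma 1 excludes $\sigma_1=1/2$. If $\sigma_1<1/2$, then (3) gives $1-\sigma_1/2\le\sigma_1$, which is false. If $\sigma_1>1/2$, then (2) gives $1-\sigma_1=p_1/g_1>\sigma_1$, which is also false. This MHR distribution therefore has no equilibrium at any profile, for any $N\ge2$.

### C. Revenue Guarantee

We do not want lower bounds that rest on missing or multiple equilibria. Call $H$ *admissible* for a set of profiles if it is MHR and each of these profiles has exactly one equilibrium. Log-concave densities are always admissible (Appendix E).

Write $R_i(A)$ for the equilibrium revenue of organization $i$, and $\pi_n(A)$ for that of rank $n$. Both depend on $H$.

**Definition 1:** The *revenue guarantee* of a change from profile $A$ to profile $B$ is

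$$\rho(A,B)=\inf_H\ \min_i\ \frac{R_i(B)}{R_i(A)},$$

where $H$ ranges over the distributions admissible for $\{A,B\}$.

Extending [1, Prop. 4] to MHR valuations would mean that $\rho\ge1$ for every change the mechanism makes. When $A$ and $B$ have the same ranking, we call $\lambda_n=g_n(B)/g_n(A)$ the *stretch factors*.

## IV. THREE-ORGANIZATION CASE

**Theorem 1:** Let $N=3$. Under an MHR distribution, each profile has at most one equilibrium. For profiles $A$ and $B$, the following hold.

1) If they have the same ranking and $\lambda_1\ge\lambda_2$, then $\rho(A,B)\ge\lambda_2/3$.

2) Otherwise $\rho(A,B)=0$, even if the infimum is restricted to the distributions $H(\theta)=\theta^k$ with $k\ge1$, whose densities are log-concave.

The mechanism of [1] makes two kinds of move. It lowers the middle accuracy toward the midpoint of the other two, and it lowers the worst accuracy until the gaps match. By Theorem 1, the first move has a positive guarantee and the second has none. The loss is already visible for a linear density.

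*Example 2:* Let $H(\theta)=\theta^2$ and $A=(0.900,0.835,0.812)$. Algorithm 1 of [1] returns $B=(0.900,0.835,0.770)$. Solving (2) gives $(\sigma_1,\sigma_2)=(13/24,5/24)$ at $A$ and $(4/\sqrt{60},1/\sqrt{60})$ at $B$. The third revenue is $g_2\sigma_2^3/2$. It falls from about $1.04\times10^{-4}$ to about $0.70\times10^{-4}$, a loss of nearly one third.

## V. CASE OF FOUR OR MORE ORGANIZATIONS

### A. Main Results

**Theorem 2:** Let $N\ge4$, and let $A$ and $B$ be profiles.

1) If $B=\lambda A+\mu\mathbf 1$ for some $\lambda>0$ and $\mu\in\mathbb R$, then $\rho(A,B)=\lambda$.

2) Otherwise $\rho(A,B)=0$. More precisely, for every $\varepsilon>0$ there is an admissible nondecreasing step density, with at most $2N-2$ steps, under which $R_i(B)<\varepsilon R_i(A)$ for some organization $i$.

Part 1 is the familiar scale invariance of the price game. Part 2 applies however close $B$ is to an affine image of $A$. It also applies when $B$ improves every model and widens every gap.

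The construction behind it controls many comparisons at once.

**Theorem 3:** Let $N\ge4$. Let $A^1,\dots,A^K$ be profiles with a common ranking and pairwise distinct values of $r_2=g_1/g_2$. For each rank $n\ge4$, prescribe any strict ordering $\succ_n$ of these profiles. For every $\varepsilon>0$, there is a nondecreasing step density, admissible for all $K$ profiles, such that

$$A^i\succ_n A^j\quad\Longrightarrow\quad \pi_n(A^j)<\varepsilon\,\pi_n(A^i).$$

The profiles could be the outcomes of different FL coalitions. Knowing all their accuracies, and knowing that demand is MHR, then says nothing about which outcome an organization below third place prefers.

### B. Staircase Distributions

Take a finite set $T\subset(0,1/2)$ of *breakpoints*, with largest element $t_1$. It divides $(0,1)$ into open *cells*. The *staircase* with parameter $\eta\in(0,1)$ has density $1,\eta,\eta^2,\dots$ on these cells, from top to bottom. We omit the normalizing constant, which changes neither equilibria nor revenue ratios.

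For $s\in(0,1)\setminus T$, let $\lfloor s\rfloor$ be the left endpoint of the cell containing $s$. Given a profile, define

$$s_1=\frac{2-t_1}{3},\qquad d_n=s_n-\lfloor s_n\rfloor,\qquad s_{n+1}=\frac{r_{n+1}d_n}{2},\tag{4}$$

up to $s_{N-1}$ and $d_{N-1}$. Let $C_n$ be the cell of $s_n$, let $t_n=\lfloor s_n\rfloor$, and let $w_n$ be the density on $C_n$. This agrees with the earlier meaning of $t_1$, because $s_1>1/2$. Put

$$\bar p_1=g_1s_1,\qquad \bar p_{n+1}=g_nd_n/2 .$$

Then $\bar p_n=g_ns_n$ for all $n<N$.

We say that $T$ *separates the top $k$ ranks* if $s_1,\dots,s_{k-1}\notin T$ and $s_n<t_{n-1}$ for $2\le n\le\min\{k,N-1\}$.

**Proposition 1:** If $T$ separates all $N$ ranks, then the equilibrium exists and is unique for all small $\eta$. As $\eta\to0$,

$$p_n\to\bar p_n,\qquad \pi_1\to g_1s_1^2,\qquad \frac{\pi_{n+1}}{w_n}\to\frac{g_nd_n^2}{4}.$$

Here $s_n$ is the highest type that rank $n+1$ could attract at price zero. That rank cares only about the densest cell within its reach, so its price is a sawtooth function of $s_n$. Once two profiles give different values of $s_n$, we can set their next prices independently by placing one breakpoint below each value. The first value that depends on the profile is $s_2$. The first price we can control is therefore the third, and it determines the revenue of the fourth organization.

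## VI. LOG-CONCAVE CASE

**Theorem 4:**

1) Let $N\ge2$ and let $h$ be log-concave. If $A$ and $B$ have the same ranking and $\lambda_1\ge\dots\ge\lambda_{N-1}$, then $R_i(B)\ge\lambda_{N-1}R_i(A)$ for every $i$.

2) Let $I\subseteq[0,1]$ be an interval and let $\varphi:I\to[0,1]$ be strictly increasing. Applying $\varphi$ to each accuracy lowers no revenue, for all $N\ge2$, all profiles in $I^N$, and all log-concave densities, if and only if $\varphi$ is convex and $\varphi(a)-a$ is nondecreasing.

In particular, improving only the best model harms no organization under any log-concave density. By Theorem 2, the same change has guarantee zero under MHR valuations once $N\ge4$.

## VII. IMPLICATIONS FOR FL

Let $A$ be the profile of locally trained models, and let $\bar A\ge A$ be the accuracies available in the grand coalition. A *release* is a profile $B\le\bar A$, chosen without knowledge of $H$. It is *safe* if $\rho(A,B)\ge1$.

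Suppose that a lone deviator returns the market to local models, as in the coalition game of [1]. Safety is then necessary for the grand coalition to be core stable under every admissible distribution.

**Corollary 1:** Let $N\ge4$.

1) In a safe release, no organization gains more accuracy than the organization with the best local model.

2) For every $\varepsilon\in(0,1)$, there is an instance in which FL strictly improves every model, keeps the ranking, and attains accuracy one, yet every release with $\rho(A,B)>0$ has all accuracies below $\varepsilon$. In the same instance, some release attains accuracy one and lowers no revenue under any log-concave density.

Huang et al. also ask for a mechanism that avoids a drop in customer surplus [1, Sec. VII-B]. The next result limits what a safe one can do. Welfare is the sum of revenues and customer surplus.

**Corollary 2:** Let $N\ge4$, let $\rho(A,B)\ge1$, and fix an admissible distribution.

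1) If $B\le A$ and $B\ne A$, then both welfare and customer surplus strictly fall.

2) If no customer type is worse off, then $B=A+\mu\mathbf 1$ with $\mu\ge0$, and no revenue changes.

Part 1 concerns differentiation within a fixed coalition. Part 2 also covers releases that use the gains from FL.

## VIII. DISCUSSIONS

### A. Size of the Harmed Organization

Our lower bounds concern relative losses. The staircases put almost all customers in the top cell, and the harmed organization can have a very small market share. This suffices to violate individual rationality, which applies to each member separately. It does not show a large loss of total revenue.

### B. Scope of the Guarantee

Definition 1 concerns a deterministic change that does not depend on $H$. A designer who knows $H$ may have more options, and we do not treat lotteries over profiles or mixed pricing. For $N=3$, Theorem 1 determines when $\rho$ is positive but does not give its exact value.

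## IX. CONCLUSION

In the market of [1], the revenue guarantee of model differentiation has an exact limit under unknown MHR demand. Three organizations admit a positive guarantee for every increasing convex change of accuracies. Four or more admit one only for increasing affine changes. Log-concavity restores the convex changes in markets of every size. A natural next problem is to find which changes become possible when a small additive loss is allowed.

## APPENDIX A: PROOF OF LEMMA 1

If rank $n$ charges $z\ge0$, its revenue is $z[H(u_n(z))-H(\ell_n(z))]^+$, where

$$u_n(z)=\min_{m<n}\frac{p_m-z}{A_m-A_n},\qquad \ell_n(z)=\max_{m>n}\frac{z-p_m}{A_n-A_m},$$

with $u_1=1$ and $\ell_N=0$. The function $u_n$ is concave and nonincreasing, and $\ell_n$ is convex and nondecreasing. For $n<N$,

$$\frac{z-p_{n+1}}{g_n}\le\ell_n(z)\le \frac z{g_n}.\tag{5}$$

Each fraction in $u_n$ is a weighted average of $(p_{n-1}-z)/g_{n-1}$ and some of $\sigma_1,\dots,\sigma_{n-2}$. Hence, for ordered prices and $n\ge2$,

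$$\min\Big\{\sigma_{n-2},\frac{p_{n-1}-z}{g_{n-1}}\Big\}\le u_n(z)\le\frac{p_{n-1}-z}{g_{n-1}}.\tag{6}$$

Consider an equilibrium. If $p_1,\dots,p_{n-1}>0$, a small positive price gives rank $n$ positive revenue. By induction, every rank has positive price and positive demand, so the prices are ordered. Near $p_n$, the demand of rank $n$ therefore depends only on its neighbors.

Under MHR, $h$ has one-sided limits with $h(\theta-)\le h(\theta)\le h(\theta+)$. At $p_n$, the left derivative of revenue is nonnegative and the right derivative is nonpositive. This gives

$$\frac{h(\sigma_{n-1}+)}{g_{n-1}}+\frac{h(\sigma_n-)}{g_n}\le\frac{H(\sigma_{n-1})-H(\sigma_n)}{p_n}\le\frac{h(\sigma_{n-1}-)}{g_{n-1}}+\frac{h(\sigma_n+)}{g_n},$$

where terms involving $g_0$ or $g_N$ are omitted. Taking $n=N,N-1,\dots,2$ in turn shows that $h$ is continuous at $\sigma_{N-1},\dots,\sigma_1$. Equation (2) follows.

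If $h$ is nondecreasing, then $p_2c_1\le H(\sigma_1)\le\sigma_1h(\sigma_1)$. Thus $p_2\le g_1\sigma_1$ and $p_1\le2g_1\sigma_1$. Equation (2) for $n=1$ completes (3). ∎

## APPENDIX B: PROOF OF THEOREM 1

Define $\Phi(\theta)=2H(\theta)+\theta h(\theta)$ and $\psi(\theta)=(1-H(\theta))/h(\theta)-\theta$. At an equilibrium, write $x=\sigma_1$, $y=\sigma_2$, and $v=p_2/g_2$. The alternating sum of the three equations (2), the first equation, and the third equation give, respectively,

$$\Phi(x)-\Phi(y)=1,\qquad \psi(x)=\frac{p_2}{g_1}=\frac{v}{r_2},\qquad v=y+\frac{H(y)}{h(y)}.\tag{7}$$

The function $\psi$ is strictly decreasing, so the interval $\{\psi>0\}$ contains $x$ and $y$. On this interval $\theta(1-H(\theta))$ increases. Multiplying by the hazard rate shows that $\theta h(\theta)$ increases there too, so $\Phi$ is strictly increasing there. Since $xh(x)<1-H(x)$, we also have

$$\Phi(y)<H(x)<1<\Phi(x).\tag{8}$$

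*Part 1 and uniqueness.* Take any equilibrium at $A$ and any equilibrium at $B$, and mark the latter with primes. By (8), both $y$ and $y'$ lie below both $x$ and $x'$. By (6), rank 3 can therefore move its threshold to that of the other equilibrium, provided the required price is nonnegative. Hence

$$(v-y)H(y)\ge(v-y')H(y'),\qquad (v'-y')H(y')\ge(v'-y)H(y).$$

These inequalities are trivial when the required price is negative. Adding them gives $(v'-v)(H(y')-H(y))\ge0$.

The assumption $\lambda_1\ge\lambda_2$ means $r_2'\ge r_2$. If $y'<y$, then $x'<x$ and $v'\le v$, so $r_2'=v'/\psi(x')<r_2$. This is a contradiction. Thus $y'\ge y$, $x'\ge x$, and $v'\ge v$, where the last inequality uses (7) if $y'=y$. Taking $B=A$ and exchanging the two equilibria proves uniqueness.

Now consider the following deviations at $B$.

1) Rank 1 can charge $p_2'+g_1'x\ge\lambda_2p_1$ and serve $(x,1)$.

2) Rank 3 can charge $g_2'(v'-y)\ge\lambda_2p_3$ and serve $(0,y)$.

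3) Rank 2 can charge $p_3'+g_2'y\le p_2'$ and serve at least $(y,x)$. By (8), $H(y)<1/2$. The MHR property gives $H(y)\le yh(y)/(1-H(y))\le2yh(y)$, so $v\le3y$. This price is therefore at least $\lambda_2p_2/3$.

Each rank thus earns at least $\lambda_2/3$ times its former revenue.

*Part 2.* Fix a profile, let $H(\theta)=\theta^k$, and put $a=(k+2)y^k$. Equations (7) become

$$x^k=\frac{1+a}{k+2},\qquad \frac{p_2}{g_1}=\frac xk\cdot\frac{1-(k+1)a}{1+a},\qquad y=\frac{r_2x}{k+1}\cdot\frac{1-(k+1)a}{1+a}.$$

In particular $y\le r_2/k$, so $k^2a\to0$ and $x\to1$ as $k\to\infty$. Using $p_3=p_2/(k+1)$, we obtain

$$\pi_1\to g_1,\qquad \pi_2\sim\frac{g_1}{k^2},\qquad \pi_3\sim\frac{g_1r_2^{\,k}}{k^3(k+1)^k}.$$

If the ranking changes, some organization falls in rank, and its revenue ratio tends to zero. If the ranking is kept and $\lambda_1<\lambda_2$, then $r_2(B)<r_2(A)$ and $\pi_3(B)/\pi_3(A)\to0$. ∎

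## APPENDIX C: PROOF OF PROPOSITION 1

In this appendix, limits are taken as $\eta\to0$ with everything else fixed. The next lemma allows the bottom of the staircase to be modified, which Appendix D will need.

**Lemma 2:** Let $T$ separate the top $k$ ranks, where $2\le k\le N$. Consider positive nondecreasing step densities that agree with the staircase above $t_{k-1}$ and are $O(\eta w_{k-1})$ below it.

1) Along any sequence of equilibria, $p_n\to\bar p_n$ for all $n\le k$.

2) If ordered price vectors satisfy (2) and $p_n\to\bar p_n$ for all $n\le k$, then the top $k$ ranks are best responding for small $\eta$.

In either case, $\sigma_n\to t_n+d_n/2\in C_n$ for $n<k$. If $k<N$, then $\sigma_k<t_{k-1}$ for small $\eta$.

*Proof:* The final statements follow from the price limits and from $\sigma_k<p_k/g_k\to s_k$.

*Part 1.* By (3), all prices are at most 2, and $\sigma_1\in C_1$ for small $\eta$. Equation (2) for rank 1 then gives

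$$\sigma_1=(1-p_2/g_1)/2.\tag{9}$$

We use induction on $n=2,\dots,k$. Suppose that $\sigma_{n-1}\in C_{n-1}$ and, if $n\ge3$, that $p_{n-1}\to\bar p_{n-1}$. Dividing (2) by $w_{n-1}$ gives

$$p_n/g_{n-1}\le\sigma_{n-1}-t_{n-1}+O(\eta).\tag{10}$$

Equality holds up to $O(\eta)$ if $n=N$ or $\sigma_n<t_{n-1}$.

For $n=2$, substitute (9) into (10). For $n\ge3$, substitute $\sigma_{n-1}=s_{n-1}-p_n/g_{n-1}+o(1)$. In both cases $\limsup p_n\le\bar p_n$. If $n<N$, it follows that $\sigma_n<p_n/g_n\le s_n+o(1)<t_{n-1}$. So (10) is an equality up to $O(\eta)$, and $p_n\to\bar p_n$. For $n=2$, (9) also yields $p_1\to\bar p_1$.

It remains to show that $\sigma_n\in C_n$ when $n<k$. Since $\sigma_n<p_n/g_n\to s_n$, this threshold lies in $C_n$ or in a lower cell. Since $\sigma_{n-1}>t_{n-1}>s_n$, bounds (5) and (6) show that a fixed small price lets rank $n+1$ serve the middle third of $(t_n,s_n)$. Its equilibrium revenue is therefore at least a positive constant times $w_n$. A threshold in a lower cell would give it only $O(\eta w_n)$. This completes the induction.

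*Part 2.* The function $H$ is convex and nondecreasing on $(-\infty,1]$. Also, $zD(z)$ is concave on any interval of nonnegative prices where $D$ is concave and nonincreasing. The revenue of rank 1 is thus concave where it is positive, and (2) shows that $p_1$ is optimal.

Let $2\le n\le k$. By (6), for small $\eta$ we have $u_n(z)=(p_{n-1}-z)/g_{n-1}$ for all $z\ge0$. This point lies in $C_{n-1}$ or below it. Let $J$ be the interval of prices with $u_n(z)\ge\max\{t_{n-1},\ell_n(z)\}$.

On $J$, the function $H(u_n(z))$ is affine and $H(\ell_n(z))$ is convex, so revenue is concave. By (2), it is maximized on $J$ at $p_n$, where it equals $(g_{n-1}d_{n-1}^2/4+o(1))w_{n-1}$. Outside $J$, revenue is $O(\eta w_{n-1})$. Hence $p_n$ is optimal. ∎

*Linearization.* For a step density, assign a cell to each of $\sigma_1,\dots,\sigma_{N-1}$. In (2), replace $H$ and $h$ at each threshold by their affine and constant extensions from the assigned cell. This gives a linear system of the form

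$$2(c_{n-1}+c_n)p_n-c_{n-1}p_{n-1}-c_np_{n+1}=b_n .$$

After division by the diagonal, it reads $p=Wp+b'$ with $\|W\|_\infty=1/2$. It has a unique solution, which depends continuously on $(W,b')$. In particular, each assignment supports at most one equilibrium.

In the setting of Lemma 2, assign $C_n$ to $\sigma_n$ for $n<k$. If $k<N$, assign a cell below $t_{k-1}$ to $\sigma_k$. The first $k$ normalized rows then converge to rows equivalent to

$$1-\sigma_1=p_1/g_1,\qquad \sigma_{n-1}-t_{n-1}=p_n/g_{n-1}\quad(2\le n\le k).\tag{11}$$

Their unique solution is $(\bar p_1,\dots,\bar p_k)$.

*Proof of Proposition 1:* Take $k=N$. By part 1 of Lemma 2, every equilibrium has $\sigma_n\in C_n$ for small $\eta$, so there is at most one.

The solution of the corresponding linear system tends to $\bar p$ by (11). For small $\eta$ it is ordered and its thresholds lie in the assigned cells, so it satisfies (2). It is an equilibrium by part 2 of Lemma 2. The revenue limits follow from $\pi_n=p_n^2(c_{n-1}+c_n)$. ∎

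## APPENDIX D: PROOFS OF THEOREMS 2 AND 3

### A. Placing the Breakpoints

Given finitely many profiles, we build $T$ in rounds.

In round 1, choose $t_1<1/2$ close to $1/2$. Then $d_1=2(1-2t_1)/3$ is small, so $s_2<t_1$ for every profile.

At the start of round $n$, for $2\le n\le N-1$, all values of $s_n$ lie below all existing breakpoints. For each distinct value $s$ among them, choose any weight $\kappa(s)>0$ and add the breakpoint $s-\xi\kappa(s)$. For small enough $\xi>0$, this point is positive, equals $\lfloor s\rfloor$, and exceeds every smaller value of $s_n$. If $n<N-1$, then

$$s_{n+1}=\tfrac12\, r_{n+1}\,\xi\,\kappa(s_n),\tag{12}$$

and a small $\xi$ also puts all these values below all breakpoints.

Later rounds add only lower breakpoints, so they preserve the earlier cells. The final set separates all ranks in every profile. Distinct values of $s$, across all rounds and profiles, lie in distinct cells. By Proposition 1, the staircase is admissible for small $\eta$, and for any two of the profiles,

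$$s_m(B)<s_n(A)\quad\Longrightarrow\quad\frac{\pi_{m+1}(B)}{\pi_{n+1}(A)}\to0\quad\text{as }\eta\to0.\tag{13}$$

For two profiles there are at most $2N-2$ cells.

### B. Proof of Theorem 3

The values of $s_2$ are distinct because those of $r_2$ are. Suppose that the values of $s_{n-2}$ are distinct, where $4\le n\le N$. Each profile then has its own weight in round $n-2$. By (12), we can choose these weights so that the values of $s_{n-1}$ are distinct and ordered according to $\succ_n$. Do this for $n=4,\dots,N$ and apply (13). ∎

### C. Proof of Theorem 2

For part 1, customers make the same choices at $(A,p)$ and at $(\lambda A+\mu\mathbf1,\lambda p)$. The equilibria therefore correspond, and all revenues are multiplied by $\lambda$.

For part 2, first suppose that the rankings differ. Some organization falls from rank $n$ in $A$ to rank $m>n$ in $B$. If $n\ge2$, then $s_{m-1}(B)<s_{n-1}(A)$ and (13) applies. If $n=1$, its limiting revenue ratio is at most $g_1(B)d_1^2/(4g_1(A)s_1^2)$. This is below $\varepsilon$ when $t_1$ is close to $1/2$.

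Now suppose that the rankings agree. Since the change is not affine, there is a least $j$ with $r_j(A)\ne r_j(B)$. The two sequences (4) agree before index $j$, and $s_j(B)/s_j(A)=r_j(B)/r_j(A)$.

If $j\le N-2$, choose the weights in round $j$ so that $s_{j+1}(B)<s_{j+1}(A)$, and apply (13) to rank $j+2$. If $j=N-1$ and $r_j(B)<r_j(A)$, apply (13) to rank $N$.

The remaining case is $j=N-1$ and $r_j(B)>r_j(A)$. Here we make rank $N-1$ choose between a high price and a very low one, and let the last gap decide.

*Step 1: The density.* By part 1, rescaling $B$ changes its revenues by a fixed factor. We may therefore assume that all gaps agree except the last, for which

$$\gamma:=g_{N-1}(A)>\gamma':=g_{N-1}(B).$$

Run rounds $1,\dots,N-3$. This step uses $N\ge4$. The resulting set separates the top $N-2$ ranks of both profiles. Write $g=g_{N-2}$, $s=s_{N-2}$, and $\tau=t_{N-3}>s$. Let $w$ be the staircase density on the lowest cell $(0,\tau)$.

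Choose $t\in(0,s)$ so that $P=g(s-t)/2$ satisfies

$$\gamma't<P<\gamma t .$$

This is possible because $P/t$ takes every positive value. Define

$$f(z)=\frac{z(2P-z)}{g},\qquad V=f(P),\qquad V_0=\max_{0\le z\le2P}\Big\{f(z)-\frac z2\Big(\frac z{\gamma'}-t\Big)^+\Big\}.$$

The unique maximizer of $f$ is $P$, and the subtracted term is positive there. Hence $0\le V_0<V$.

Fix $V_1\in(V_0,V)$. For small $\delta>0$, put $L=4V_1/(g\delta^2)$. Replace the density on $(0,\tau)$ by

$$\eta w\ \text{ on }(0,t),\qquad w\ \text{ on }(t,s-\delta),\qquad Lw\ \text{ on }(s-\delta,\tau).$$

Call these the low, middle, and high cells. As $\eta\to0$, the function $H/w$ converges uniformly on $(-\infty,\tau]$ to

$$G(\theta)=(\theta-t)^++(L-1)(\theta-s+\delta)^+ .$$

Let $F(z)=zG(s-z/g)$. For $z\ge g\delta$ we have $F(z)=f(z)^+$. On $[0,g\delta]$, $F$ is a strictly concave quadratic with vertex at

$$Q=\frac{g\,(s-t+(L-1)\delta)}{2L}=\frac{g\delta}{2}+O(\delta^2).$$

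Its value there is $F(Q)=LQ^2/g$, which tends to $V_1$ as $\delta\to0$. Fix $\delta$ so small that

$$L>1,\quad Q<g\delta<P,\quad Q<\gamma't,\quad V_0+\frac{PQ}{\gamma'}<F(Q)<V.\tag{14}$$

From now on only $\eta$ varies. For small $\eta$, the density is nondecreasing, it has $N$ steps, and Lemma 2 applies with $k=N-2$.

Consider ordered prices whose top $N-2$ entries tend to $\bar p_1,\dots,\bar p_{N-2}$. By (6), $u_{N-1}(z)=s-z/g+o(1)$. The revenue of rank $N-1$ at price $z$, divided by $w$, is therefore at most $F(z)+o(1)$, uniformly in $z$. By (5), it equals $F(z)+o(1)$ if $z<g_{N-1}t$.

*Step 2: At most one equilibrium at $A$.* Since $P<\gamma t$, rank $N-1$ can secure $(V+o(1))w$. By (14), $P$ is the unique maximizer of $F$. Hence $p_{N-1}\to P$ along any sequence of equilibria. For small $\eta$, $\sigma_{N-2}$ lies in the middle cell and $\sigma_{N-1}$ in the low cell. Lemma 2 determines the cells of the other thresholds, so there is at most one equilibrium.

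*Step 3: At most one equilibrium at $B$.* Since $Q<\gamma't$, rank $N-1$ can secure $(F(Q)+o(1))w$. Suppose that $p_{N-1}\to z\ne Q$ along a sequence of equilibria. Then $F(z)\ge F(Q)$. This forces $g\delta<z<2P$ and $f(z)>V_0$. By the definition of $V_0$, it also forces $z>\gamma't$.

Now $\sigma_{N-2}\to s-z/g$, which lies in the middle cell, and $p_{N-1}/\gamma'\to z/\gamma'>t$. By (6), a fixed small price earns rank $N$ at least a positive constant times $w$. So $\sigma_{N-1}$ cannot lie in the low cell, and it too lies in the middle cell.

Equation (2) for rank $N$ gives $\sigma_{N-1}-t=p_N/\gamma'+O(\eta)$. Since $\sigma_{N-1}=(p_{N-1}-p_N)/\gamma'$, we get

$$\sigma_{N-1}-t\to\tfrac12\,(z/\gamma'-t).$$

The revenue of rank $N-1$, divided by $w$, thus tends to $f(z)-\frac z2(z/\gamma'-t)\le V_0<F(Q)$. This is a contradiction.

Hence $p_{N-1}\to Q$. For small $\eta$, $\sigma_{N-2}$ lies in the high cell and $\sigma_{N-1}$ in the low cell. Again there is at most one equilibrium.

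*Step 4: Existence.* For each profile, solve the linear system for the assignment just found. In the limit, its first $N-2$ rows are (11). Row $N-1$ says that $p_{N-1}$ is the vertex of the relevant quadratic piece of $F$. Row $N$ says exactly that $p_N=p_{N-1}/2$.

The last two prices therefore tend to $(P,P/2)$ at $A$ and to $(Q,Q/2)$ at $B$. For small $\eta$, each solution is ordered, has its thresholds in the assigned cells, and satisfies (2).

The top $N-2$ ranks are best responding by Lemma 2. Rank $N$ can reach only the low cell. Its revenue is thus concave where positive, and it is best responding too.

For rank $N-1$, the concavity argument of Lemma 2 shows that $p_{N-1}$ is optimal among the prices that keep $u_{N-1}(z)$ in the assigned cell. At $A$, every other price earns at most $(F(Q)+o(1))w$, which is less than the $(V+o(1))w$ earned by $p_{N-1}$.

At $B$, every other price has $u_{N-1}(z)\le s-\delta$. Prices above $2P$ earn $o(w)$. For $z\le2P$, bound (5) shows that revenue divided by $w$ is at most

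$$\Big[f(z)-z\Big(\frac{z-Q/2}{\gamma'}-t\Big)^+\Big]^++o(1)\le V_0+\frac{PQ}{\gamma'}+o(1).$$

By (14), this is less than the value $F(Q)+o(1)$ attained by $p_{N-1}$. Both solutions are therefore equilibria, and the density is admissible.

*Step 5: The loss.* At both profiles, $\pi_N=\eta w\,p_N^2/g_{N-1}$. Thus

$$\frac{\pi_N(B)}{\pi_N(A)}\to\frac{\gamma\,Q^2}{\gamma'P^2}.$$

The price $P$ does not depend on $\delta$, while $Q\to0$ as $\delta\to0$. Choosing first $\delta$ and then $\eta$ small makes the ratio as small as desired. ∎

## APPENDIX E: PROOF OF THEOREM 4

Let $h$ be log-concave. We include existence and uniqueness for completeness; compare [10].

*Existence.* The set of pairs $(z,\theta)$ with $\ell_n(z)\le\theta\le u_n(z)$ is convex. Marginals of log-concave functions are log-concave [15], so demand and revenue are log-concave in $z$. A game with compact interval strategy sets and continuous payoffs that are quasi-concave in the player's own strategy has a pure equilibrium [16, Prop. 20.3]. Apply this with prices restricted to $[0,5]$.

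As in Lemma 1, the resulting prices are ordered, so $p_1-p_N<1$. Suppose that $p_1=5$. Some organization has share at most $1/2$ and earns at most $5/2$, whereas price 3 would win every customer. So all prices are below 5. By log-concavity of revenue, they remain optimal without the restriction.

*Comparison.* For $\ell<u$, define

$$M_n(u,\ell)=\frac{H(u)-H(\ell)}{h(u)/g_{n-1}+h(\ell)/g_n},$$

omitting terms that involve $g_0$ or $g_N$. Equation (2) reads $p_n=M_n(\sigma_{n-1},\sigma_n)$. With $\bar H=1-H$,

$$\frac1{M_n(u,\ell)}=\frac1{g_{n-1}}\cdot\frac{h(u)/H(u)}{1-H(\ell)/H(u)}+\frac1{g_n}\cdot\frac{h(\ell)/\bar H(\ell)}{1-\bar H(u)/\bar H(\ell)}.$$

Since $H$ and $\bar H$ are log-concave, $M_n$ is nondecreasing in $u$ and nonincreasing in $\ell$.

Let $p^*$ be an equilibrium, and let $\hat p$ be an ordered vector with $\hat p_n\le M_n(\hat\sigma_{n-1},\hat\sigma_n)$ for all $n$. We claim that $\hat p\le p^*$. Choose $n$ to maximize $\hat p_n-p_n^*$. Then $\hat\sigma_{n-1}\le\sigma_{n-1}^*$ and $\hat\sigma_n\ge\sigma_n^*$, so

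$$\hat p_n\le M_n(\hat\sigma_{n-1},\hat\sigma_n)\le M_n(\sigma^*_{n-1},\sigma^*_n)=p_n^* .$$

This proves the claim. Applied to two equilibria, it also proves uniqueness.

*Part 1.* Let $p$ and $\sigma$ be the equilibrium prices and thresholds at $A$. Put $\lambda_N=\lambda_{N-1}$ and

$$\hat p_n=\lambda_Np_N+\sum_{m=n}^{N-1}\lambda_m\,g_m(A)\,\sigma_m .$$

At $B$, these prices produce the same thresholds $\sigma$. Since the stretch factors are nonincreasing, $\lambda_{N-1}p_n\le\hat p_n\le\lambda_np_n$.

Each gap adjacent to rank $n$ is stretched by at least $\lambda_n$. At $B$ we therefore have $M_n(\sigma_{n-1},\sigma_n)\ge\lambda_np_n\ge\hat p_n$. By the comparison claim, the equilibrium prices at $B$ are at least $\hat p$. By charging $\hat p_n$, rank $n$ keeps all its former customers and earns at least $\lambda_{N-1}\pi_n(A)$.

*Part 2.* The stretch factors are chord slopes of $\varphi$, so part 1 gives sufficiency. For necessity, an increasing change with $N=2$ is affine and multiplies both revenues by the chord slope. Every chord slope is therefore at least one. Part 2 of Theorem 1 then shows that, for any three points, the upper chord is at least as steep as the lower one. Hence $\varphi$ is convex. ∎

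## APPENDIX F: PROOFS OF THE COROLLARIES

By Theorem 2, $\rho(A,B)\ge1$ holds exactly when $B=\lambda A+\mu\mathbf1$ with $\lambda\ge1$.

*Corollary 1:* The gain $B_n-A_n=(\lambda-1)A_n+\mu$ is largest at $n=1$, which proves part 1.

For part 2, let $\beta=\varepsilon/(2N)$ and $A_n=(N-n)\beta$. Let $\bar A_1=1$ and $\bar A_n=A_n+\beta$ for $n\ge2$. A release with positive guarantee is increasing and affine. It satisfies $\lambda\beta=B_{N-1}-B_N\le2\beta$, so

$$B_1\le\beta+2(N-1)\beta<\varepsilon .$$

In contrast, the release $(1,A_2,\dots,A_N)$ has $\lambda_1>1=\lambda_2=\dots=\lambda_{N-1}$, and Theorem 4 applies. ∎

*Corollary 2:* Under an increasing affine change, each customer stays with the same organization and prices are multiplied by $\lambda$.

In part 1, no customer receives a better model and a positive mass receives a worse one, so welfare strictly falls. Revenues do not fall, so customer surplus strictly falls.

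In part 2, the payoff of types near zero changes by an amount that tends to $-(\lambda-1)p_N$. Since $p_N>0$, this forces $\lambda=1$. The payoff of type $\theta$ then changes by $\theta\mu$, so $\mu\ge0$. ∎
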